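\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}

\newcommand{\E}{\textsf{E}}
\newcommand{\Prob}{\textsf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\one}{\bm{1}}
\newcommand{\bth}{\bm{\theta}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{As}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\title{Odds ratios and extremal dependence classes\\ under total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that allow both asymptotic dependence and asymptotic independence are usually analysed one construction at a time. We give a necessary and sufficient condition for asymptotic dependence, meaning that the conditional probability of joint exceedance stays bounded away from zero, which uses only odds ratios. A bivariate copula with a strictly positive, totally positive density is asymptotically dependent if and only if, for some $k>1$, the odds ratio between return periods $T$ and $kT$ has lower limit greater than $k$ as $T\to\infty$. In any dimension, for densities that are totally positive up to a bounded factor, there is one such inequality for each partition of the variables. When the interactions at extreme levels are described by a supermodular set function, we find the dependence class of every subset of the variables and all exponents of joint tail decay. The asymptotically dependent groups solve an optimal partition problem, which for pairwise interactions is governed by the packing of spanning trees. This gives a copula model on any graph in which groups of variables change class at interior parameter values. We find the order of the tail dependence function uniformly across a simple change of class, and show that under the model the class can be selected consistently from ranks.
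\end{abstract}

\textbf{Keywords:} asymptotic independence, graphical model, minimum information copula, odds ratio, spanning tree, total positivity.

\section{Introduction}
\label{sec:intro}

Extrapolation into a joint tail depends above all on which variables can be extreme together. Let $\X=(X_1,\ldots,X_d)$, $d\geq2$, have been transformed to standard exponential margins, write $D=\{1,\ldots,d\}$, and for non-empty $A\subseteq D$ put
\begin{equation}
\chi_A(s)=e^{s}\,\Prob(X_j>s,\ j\in A),\qquad s>0. \label{eq:chi}
\end{equation}
We call $A$ \emph{asymptotically dependent} if $\liminf_{s\to\infty}\chi_A(s)>0$, and \emph{asymptotically independent} if $\chi_A(s)\to0$. When the limit exists these are the usual complementary classes.

\citet{WTDE17} constructed a bivariate copula whose class is fixed by the sign of a shape parameter, so that the class can be estimated along with everything else. Their approach rests on finding margins in which a radius and an angle become independent. They note that such margins are hard to find, and that in higher dimensions the approach does not cover data like their own oceanographic example, in which one pair of variables appears asymptotically dependent and two pairs do not. This leaves two questions. What feature of a distribution decides its class, if no choice of margins is to be made? And is there a model, in any dimension, in which different groups of variables pass between the classes at interior parameter values?

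We answer both questions for positively dependent variables, using odds ratios. These are unchanged when a density is multiplied by functions of the separate coordinates. The answer to the first question is simplest for a bivariate copula whose density $c$ is strictly positive and totally positive of order two. We prove that asymptotic dependence holds if and only if
\begin{equation}
\liminf_{p\to0}\ \frac{c(1-p,1-p)\,c(1-kp,1-kp)}{c(1-p,1-kp)\,c(1-kp,1-p)}>k\qquad\text{for some }k>1. \label{eq:biv}
\end{equation}
In words, the odds ratio between two high levels must exceed the ratio of their return periods. No regular variation or smoothness is assumed. Theorem~\ref{thm:crit} gives the corresponding criterion in $d$ dimensions.

For the second question, consider the density with standard exponential margins of the form
\begin{equation}
f(\x)=\prod_{j=1}^d a_j(x_j)\,\exp\Big\{\sum_{i<j}\theta_{ij}\min(x_i,x_j)\Big\},\qquad \theta_{ij}\geq0. \label{eq:pair}
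\end{equation}
The functions $a_j$ are determined by the margins and are not explicit. Nevertheless the dependence classes can be read off from the weights $\theta_{ij}$. Among the partitions of $D$ that maximize
\[
(\text{number of blocks})-(\text{total weight of the edges between blocks})
\]
there is a finest one. A set of variables is asymptotically dependent if it lies in one of its blocks, and asymptotically independent otherwise. Theorem~\ref{thm:class} proves this for general supermodular interactions, which need only describe the density up to a bounded factor when at least one variable is large. It also gives all exponents of joint tail decay. Asymptotic dependence can be a collective effect: with a common weight $\theta$ on every edge, the threshold is $\theta=2/d$.

Section~\ref{sec:existing} reviews related work. Section~\ref{sec:crit} states the criterion, and Section~\ref{sec:model} describes the model, its dependence properties and the transitions between classes. Section~\ref{sec:inf} treats inference, and Section~\ref{sec:disc} discusses negative interactions and the limits of our results. All proofs are in the Appendix.

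\section{Existing methodology and criteria}
\label{sec:existing}

Under asymptotic independence, the rate of joint tail decay is summarized by the coefficient $\eta$ of \citet{LT96}, and more fully by the function $\kappa$ of \citet{WT13}. We use logarithmic versions of these,
\begin{equation}
\kappa(\bm\beta)=-\lim_{t\to\infty}t^{-1}\log\Prob(\X>t\bm\beta),\qquad \eta_A=1/\kappa(\one_A), \label{eq:kappa}
\end{equation}
where $\bm\beta\in[0,\infty)^d\setminus\{\bm0\}$ and $\one_A$ is the indicator vector of $A$. They do not decide the class when $\eta_A=1$. The conditional model of \citet{HT04} handles mixed classes, but places asymptotic dependence on the boundary of its parameter space.

The construction of \citet{WTDE17} was followed by other random scale models with an interior transition. In that of \citet{HW19} all sites of a spatial process share one class, and \citet{EOW19} classify many bivariate constructions. The geometric approach \citep{NW22,WC24} describes the tail through the limit set of scaled samples. A blunt limit set implies asymptotic independence \citep{BN10}, and \citet{BN12} give conditions for asymptotic dependence of homothetic densities. The closest result to ours is due to \citet{LW26}. For a bivariate truncated gamma model with bounded angular density, they show that a pointy limit set implies asymptotic dependence. These criteria use the shape of the whole density, which for \eqref{eq:pair} involves the unknown $a_j$. Graphical models for extremes have been developed under asymptotic dependence by \citet{EH20}, and through gauge functions on block graphs by \citet{PW26}. \citet{REZ23} study total positivity of multivariate Pareto limits, where asymptotic dependence is assumed from the start.

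Several of our tools are classical. Odds ratios for continuous densities were studied by \citet{HolWang87}. Densities with prescribed margins and prescribed interactions are the minimum information models of \citet{BW14} and \citet{SY24}. If the $\log a_j$ in \eqref{eq:pair} are linear and the marginal constraint is dropped, one obtains a multivariate form of the model of \citet{Freund61}. The optimal partition problem is well known in combinatorial optimization \citep{Cun85,Nar91}. To our knowledge, neither criterion~\eqref{eq:biv} nor the link between that problem and extremal dependence has been given before.

\section{Odds ratio criterion}
\label{sec:crit}

\subsection{Assumption and result}

A function $g$ is multivariate totally positive of order two (MTP$_2$) if $g(\x)g(\y)\leq g(\x\vee\y)g(\x\wedge\y)$ for all $\x,\y$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Fix $s_0\geq0$, and let $\mathcal E=\{\x\in(0,\infty)^d:\max_jx_j>s_0\}$ be the region in which at least one variable is large.

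\begin{As}
\label{as:tp}
The vector $\X$ has standard exponential margins and a density $f$. There are a constant $K\geq1$ and a measurable MTP$_2$ function $g:(0,\infty)^d\to(0,\infty)$ such that $g\leq f\leq K^{1/2}g$ on $\mathcal E$.
\end{As}

Thus $K=1$ for a strictly positive MTP$_2$ density. Put $\ell=\log(d+1)$ and $I_s=(s-\ell,s]$. The two intervals $I_s$ and $I_{s+t}$ define a $2^d$ contingency table, with entries
\[
p_A(s,t)=\Prob(X_j\in I_{s+t},\ j\in A;\ X_j\in I_s,\ j\notin A),\qquad A\subseteq D.
\]
For a partition $\pi$ of $D$ into $|\pi|$ blocks, define
\begin{equation}
O_\pi(s,t)=\frac{p_D(s,t)\,p_\emptyset(s,t)^{|\pi|-1}}{\prod_{B\in\pi}p_B(s,t)},\qquad
R_\pi(t)=e^{-(|\pi|-1)t}\liminf_{s\to\infty}O_\pi(s,t). \label{eq:odds}
\end{equation}
When $d=2$ and $\pi$ has two blocks, $O_\pi$ is the ordinary odds ratio of the table.

\begin{thm}
\label{thm:crit}
Under Assumption~\ref{as:tp} the following are equivalent.
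\begin{enumerate}[(i)]
\item $D$ is asymptotically dependent.
\item There is a $t>0$ such that $R_\pi(t)>K^{|\pi|}$ for every partition with $|\pi|\geq2$.
\item There is an $\epsilon>0$ such that $R_\pi(t)\geq\epsilon e^{\epsilon t}$ for all $t>0$ and every partition with $|\pi|\geq2$.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:biv}
A bivariate copula with a strictly positive MTP$_2$ density $c$ on $(0,1)^2$ is asymptotically dependent if and only if \eqref{eq:biv} holds.
\end{cor}

The definition of asymptotic dependence compares the size of a joint probability with that of a marginal one. Condition (ii) involves no marginal probability, and is a strict inequality at a single finite separation $t$. It is in this sense that asymptotic dependence is not a boundary case under total positivity. The theorem also applies to each subvector of $\X$, since the only properties used in the proof, positivity and inequality~\eqref{eq:aff}, pass to subvectors.

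\subsection{Examples}

\begin{Example}
For the Gaussian copula with correlation $\rho\in[0,1)$, the logarithm of the ratio in \eqref{eq:biv} is $\rho(z_p-z_{kp})^2/(1-\rho^2)$, where $z_p$ is the upper $p$-quantile of the standard normal distribution. This tends to zero, so \eqref{eq:biv} fails. For the logistic extreme value copula with exponent $\alpha>1$, the ratio tends to $\{(k^{\alpha/2}+k^{-\alpha/2})/2\}^{4-2/\alpha}$. This is of order $k^{2\alpha-1}$, so \eqref{eq:biv} holds.
\end{Example}

\begin{Example}
Total positivity cannot simply be dropped. Let $\bm Y$ have the logistic copula and exponential margins, and mix the law of $2\bm Y/3$ equally with that of two independent standard exponential variables. The independent component dominates the margins, so the mixture is asymptotically independent. The other component dominates the density near the diagonal, so the ratio in \eqref{eq:biv} tends to the logistic value at $k^{3/2}$. Hence \eqref{eq:biv} holds.
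\end{Example}

\section{Model}
\label{sec:model}

\subsection{Introduction}

Theorem~\ref{thm:crit} suggests modelling the rate at which log odds ratios grow with $t$, and leaving the rest of the density unspecified. Let $N_r(\x)=\{j:x_j>r\}$. An \emph{interaction} is a real function $J$ on the subsets of $D$ that vanishes on sets with at most one element. It is \emph{supermodular} if $J(A)+J(A')\leq J(A\cup A')+J(A\cap A')$ for all $A,A'$.

\begin{As}
\label{as:ll}
Assumption~\ref{as:tp} holds with
\begin{equation}
g(\x)=\prod_{j=1}^da_j(x_j)\,\exp\Big[\int_0^\infty J_r\{N_r(\x)\}\dd r\Big]. \label{eq:g}
\end{equation}
Here the $a_j$ are positive measurable functions, and the $J_r$ are supermodular interactions, bounded and measurable in $r$, with $J_r\to J$ as $r\to\infty$.
\end{As}

Supermodularity makes \eqref{eq:g} MTP$_2$. The coefficient $J(A)$ measures the attraction between the members of $A$ when they alone exceed a high level.

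\begin{Example}
\label{eg:wtde}
The model fitted by \citet{WTDE17} is the copula of $S(V,1-V)/\max(V,1-V)$, where $S$ is generalized Pareto with shape $\lambda$ and $V$ is an independent Beta$(\alpha,\alpha)$ variable. Up to bounded factors, the density of this vector is $(y_1y_2)^{\alpha-1}y^{1-2\alpha}(1+\lambda y)_+^{-1/\lambda-1}$, with $y=\max(y_1,y_2)$. Its marginal survivor function lies between one half and one times that of $S$. On exponential margins, and for $\max_jx_j>1$, the density is therefore within bounded factors of $a(x_1)a(x_2)\exp\{-\Psi(\max_jx_j)\}$, where
\[
\Psi(s)=(1+\lambda)s+(2\alpha-1)\log\{(e^{\lambda s}-1)/\lambda\}.
\]
For $\lambda>-1$, Assumption~\ref{as:ll} follows with $s_0$ large and $J_r(D)=\Psi'(r)$ for $r>s_0$. The limit $J(D)$ equals $1+\lambda$ when $\lambda\leq0$, and $1+2\alpha\lambda$ when $\lambda>0$.
\end{Example}

\begin{Example}
\label{eg:ll}
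Let $\mathcal A$ be a collection of subsets of $D$, each with at least two elements, and put $\bm T(\x)=(\min_{j\in A}x_j)_{A\in\mathcal A}$. Since $\bm T$ is Lipschitz, Theorem~1 and Corollary~3 of \citet{SY24} show that for every $\bth\in\mathbb R^{\mathcal A}$ there is a unique density with standard exponential margins of the form
\begin{equation}
f_{\bth}(\x)=\prod_{j=1}^da_j(x_j)\,\exp\{\bth^{\top}\bm T(\x)\}. \label{eq:ll}
\end{equation}
This has the form \eqref{eq:g}, with $J_r(A)=J(A)=\sum_{A'\in\mathcal A,\,A'\subseteq A}\theta_{A'}$, which is supermodular if $\bth\geq\bm0$. If the members of $\mathcal A$ are cliques of a graph, then $f_{\bth}$ is Markov with respect to that graph. Model~\eqref{eq:pair} is the pairwise case.
\end{Example}

\subsection{Extremal dependence properties}

For a non-empty set $A$ and a partition $\pi$, define
\[
\Lambda(A)=J(A)-(|A|-1),\qquad \Lambda(\pi)=\sum_{B\in\pi}\Lambda(B).
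\]
Call a partition \emph{optimal} if it maximizes $\Lambda$. We say that $\pi$ \emph{splits} a set if that set lies in no single block of $\pi$. The next fact is standard \citep{Nar91}; a short proof is included in the Appendix.

\begin{lem}
\label{lem:part}
If $J$ is supermodular, there is a unique optimal partition $\pi^*$ none of whose blocks is split by an optimal partition. For each $A$, the maximum of $\Lambda$ over partitions that do not split $A$ is attained at a partition that splits no block of $\pi^*$.
\end{lem}

We call $\pi^*$ the \emph{finest optimal partition}. Put $\gamma(\emptyset)=0$, and for non-empty $A$ put
\begin{equation}
\gamma(A)=1+\Lambda(\pi^*)-\max\{\Lambda(\pi):\pi\text{ does not split }A\}. \label{eq:gamma}
\end{equation}

\begin{thm}
\label{thm:class}
Suppose that Assumption~\ref{as:ll} holds.
\begin{enumerate}[(a)]
\item Every set contained in a block of $\pi^*$ is asymptotically dependent. There are $C,\epsilon>0$ such that $\Prob(X_j\leq s-t\mid X_i>s)\leq Ce^{-\epsilon t}$ for all $s,t>0$ whenever $i$ and $j$ share a block.
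\item Every other set is asymptotically independent.
\item The limit \eqref{eq:kappa} exists, and
\[
\kappa(\bm\beta)=\int_0^\infty\gamma\{N_r(\bm\beta)\}\dd r,\qquad\eta_A=1/\gamma(A).
\]
\end{enumerate}
\end{thm}

Thus $1/\eta_A-1$ is the loss in $\Lambda$ caused by forcing $A$ into one block. The theorem covers the critical cases, in which several partitions are optimal. A set that is split by $\pi^*$ but not by some other optimal partition is then asymptotically independent with $\eta_A=1$. In Example~\ref{eg:wtde}, $\Lambda(D)$ has the sign of $\lambda$, and for $-1<\lambda\leq0$ we obtain $\kappa(\bm\beta)=\max(\beta_1,\beta_2)-\lambda\min(\beta_1,\beta_2)$, in agreement with \citet{WTDE17}.

Now let $J(A)=\sum_{\{i,j\}\subseteq A}\theta_{ij}$ with $\theta_{ij}\geq0$, and write $\theta(\pi)$ for the total weight of the edges between different blocks of $\pi$. Then $\Lambda(\pi)$ differs from $|\pi|-\theta(\pi)$ by a constant, and it can be maximized in polynomial time \citep{Cun85}. A \emph{spanning tree packing} gives non-negative weights to spanning trees, so that the trees containing each edge $\{i,j\}$ have total weight at most $\theta_{ij}$. By the fractional form of the theorem of \citet{NW61} and \citet{Tutte61}, the largest total weight of a packing is $\min_{|\pi|\geq2}\theta(\pi)/(|\pi|-1)$. Theorem~\ref{thm:class} therefore gives the following.

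\begin{cor}
\label{cor:tree}
Under Assumption~\ref{as:ll} with pairwise $J$, the set $D$ is asymptotically dependent if and only if there is a spanning tree packing of total weight greater than one.
\end{cor}

\begin{Example}
On a tree, the blocks of $\pi^*$ are the components formed by the edges with $\theta_{ij}>1$. With a common weight $\theta$, the threshold is $1-1/d$ on a cycle and $2/d$ on the complete graph. Above the threshold $D$ is asymptotically dependent; at or below it every pair is asymptotically independent. Any given partition is $\pi^*$ on a non-empty open set of parameters: it suffices that the weights within its blocks exceed two, and that those between its blocks sum to less than one.
\end{Example}

\begin{Example}
In \eqref{eq:pair} with $d=3$, the pair $\{1,2\}$ is asymptotically dependent and the other two pairs are asymptotically independent if and only if $\theta_{12}>1$ and $\theta_{13}+\theta_{23}\leq1$. In that case $\eta_{\{1,3\}}=\eta_{\{2,3\}}=1/(2-\theta_{13}-\theta_{23})$. This is the pattern of classes that \citet{WTDE17} found for wave height, surge and wave period.
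\end{Example}

\subsection{Transition between dependence classes}

The classes in Theorem~\ref{thm:class} change on hyperplanes in the parameter space. The distribution itself varies regularly across them.

\begin{prop}
\label{prop:hell}
For all $\bth,\bth'\in\mathbb R^{\mathcal A}$, we have $\|f_{\bth}^{1/2}-f_{\bth'}^{1/2}\|_{L_2}\leq(|\mathcal A|/2)^{1/2}\|\bth-\bth'\|_2$.
\end{prop}

Call a supermodular interaction $J^0$ a \emph{simple transition} if it has exactly two optimal partitions. The coarser one, $\pi'$, is then obtained from the finer one, $\pi^*$, by merging some blocks into a single set $U_0$.

\begin{thm}
\label{thm:trans}
Let $J^0$ be a simple transition and let $K\geq1$. There are a neighbourhood of $J^0$ and a constant $C$ with the following property. Suppose that Assumption~\ref{as:ll} holds with this $K$, with $s_0=0$, and with $J_r\equiv J$ in the neighbourhood. Put $\delta=\Lambda(\pi')-\Lambda(\pi^*)$, computed from $J$. Then for every $A\subseteq U_0$ that is split by $\pi^*$,
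\begin{equation}
C^{-1}\,\frac{\delta}{1-e^{-\delta s}}\ \leq\ \chi_A(s)\ \leq\ C\,\frac{\delta}{1-e^{-\delta s}},\qquad s\geq1, \label{eq:profile}
\end{equation}
where the fraction is read as $1/s$ when $\delta=0$.
\end{thm}

The profile is the same for every dimension and graph, and for any number of merging blocks. The limiting level of dependence is of order $\delta$ for $\delta>0$. At $\delta=0$, $\chi_A$ decays like the reciprocal of the log return period, and for $\delta<0$ it decays exponentially in $s$. The order of $\chi_A(s)$ differs between the two classes only when $s$ is large compared with $1/|\delta|$.

\section{Inference}
\label{sec:inf}

Suppose that $\X$ has standard exponential margins, and that its density has the form \eqref{eq:ll} on $\mathcal E$. Nothing is assumed about the form of the density elsewhere. We observe $n$ independent vectors with the copula of $\X$ and unknown continuous margins, and put $\hat X_{ij}=-\log\{1-r_{ij}/(n+1)\}$, where $r_{ij}$ is the rank of observation $i$ in coordinate $j$.

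The functions $a_j$ can be eliminated by the pairwise conditioning of \citet{LQ00}; see also \citet{SY24}. Given $\x$ and $\y$, let $\x^j$ and $\y^j$ be obtained by exchanging their $j$th coordinates, and define
\[
\bm Z_j(\x,\y)=\bm T(\x)+\bm T(\y)-\bm T(\x^j)-\bm T(\y^j),\qquad
\omega_j(\x,\y)=\omega(\x)\omega(\y)\omega(\x^j)\omega(\y^j),
\]
where $\omega(\x)=\min\{1,(\max_ix_i-s_0)_+\}$. The weights censor the non-extreme data. With $\sigma(u)=1/(1+e^{-u})$, we maximize the concave function
\[
L_n(\bm\vartheta)=\frac1{n(n-1)}\sum_{i\neq i'}\sum_{j=1}^d\omega_j(\hat\X_i,\hat\X_{i'})\log\sigma\{\bm\vartheta^{\top}\bm Z_j(\hat\X_i,\hat\X_{i'})\}.
\]
This is a weighted logistic regression, and needs no numerical integration.

\begin{prop}
\label{prop:inf}
In this setting, with $s_0$ fixed, $L_n$ has a unique maximizer $\hat\bth$ with probability tending to one, and $\hat\bth-\bth=O_p(n^{-1/2})$. Suppose also that $J$ is supermodular, and let $\hat\pi$ maximize $\hat\Lambda(\pi)+n^{-1/4}|\pi|$, where $\hat\Lambda$ is computed from $\hat\bth$. Then $\Prob(\hat\pi=\pi^*)\to1$.
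\end{prop}

The classes of all subsets are therefore selected consistently, even when $\bth$ lies exactly on a transition.

\section{Extensions and discussion}
\label{sec:disc}

Under Assumption~\ref{as:ll} the asymptotically dependent groups are disjoint. Spatial applications may call for overlapping groups, with asymptotic dependence only at short range. Negative interactions produce these, and in the symmetric case the classes can again be found.

\begin{prop}
\label{prop:sym}
Let $\X$ have density \eqref{eq:ll}, where $\bth$ may have either sign and $J$ is invariant under a group of permutations acting transitively on $D$. Suppose that the maximizers of $\Lambda(A)/|A|$ form a single orbit. Then a set is asymptotically dependent if it lies in one of these maximizers, and asymptotically independent otherwise.
\end{prop}

For example, place $d\geq5$ sites on a circle, with weight $2$ between neighbours and $-5$ between sites two steps apart. If $A\neq D$ consists of $r$ arcs, then $\Lambda(A)\leq1+(|A|-2r)-5(|A|-2r)_+\leq1$, and $\Lambda(D)<0$. So the maximizers are the neighbouring pairs. These are asymptotically dependent and all other pairs are asymptotically independent. The same holds after any small rotation-invariant change of the weights.

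Our results have limits. Asymptotic dependence has been defined through a lower limit, and we have not shown that $\chi_A(s)$ converges within a block, even for \eqref{eq:ll}. We therefore obtain no spectral density. Assumption~\ref{as:ll} forces $\kappa$ to be piecewise linear, so it is much narrower than Assumption~\ref{as:tp}; it excludes, for instance, the bivariate Gaussian copula with positive correlation. Theorem~\ref{thm:trans} does not treat points where more than two partitions are optimal. Finally, Proposition~\ref{prop:inf} assumes that the model is correct above a fixed threshold, and we have not studied its performance in finite samples.

\appendix
\section{Auxiliary results and proofs}

We write $X_A\in I$ if $X_j\in I$ for all $j\in A$, and $A+j$ for $A\cup\{j\}$. For positive quantities, $u\lesssim v$ means that $u/v$ is bounded, and $u\asymp v$ means that $u\lesssim v\lesssim u$. The implied constants, and the constants $C$, never depend on the levels $r,s,t$ unless this is stated.

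\subsection{Consequences of total positivity}

We use the four functions theorem of \citet{AD78}, in the form of \citet[Theorem~2.1]{KR80}. If non-negative measurable functions on $(0,\infty)^d$ satisfy $f_1(\x)f_2(\y)\leq f_3(\x\vee\y)f_4(\x\wedge\y)$ for all $\x,\y$, then $\int f_1\int f_2\leq\int f_3\int f_4$.

For rectangles $E$ and $F$, let $E\vee F=\{\x\vee\y:\x\in E,\y\in F\}$, and define $E\wedge F$ similarly. If $E\wedge F\subseteq\mathcal E$, then all four rectangles lie in $\mathcal E$. Applying the theorem to the restrictions of $g$ to them gives, under Assumption~\ref{as:tp},
\begin{equation}
\Prob(\X\in E)\,\Prob(\X\in F)\leq K\,\Prob(\X\in E\vee F)\,\Prob(\X\in E\wedge F). \label{eq:aff}
\end{equation}

For non-empty $A$, $s\geq s_0+\ell$ and $t\geq0$, put
\[
w_A(s,t)=e^{s+t}\,\Prob(X_A\in I_{s+t},\ X_{D\setminus A}\leq s),\qquad w_A(s)=w_A(s,0).
\]
The function $w_A(s)$ is positive, continuous in $s$, and decreasing in $A$. The exponential margins and the choice $e^\ell=d+1$ give
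\begin{equation}
1\leq w_{\{j\}}(s)\leq d,\qquad \chi_A(s-\ell)\geq e^{-\ell}w_A(s); \label{eq:w1}
\end{equation}
the first bound follows by subtracting $\Prob(\max_iX_i>s)\leq de^{-s}$ from $\Prob(X_j>s-\ell)$.

Let $j\in B$ and $s\geq s_0+\max(t,\ell)$. Apply \eqref{eq:aff} to the events $\{X_A\in I_s,X_D\leq s,X_j>s-t\}$ and $\{X_B\in I_s,X_D\leq s\}$. Their join lies in $\{X_{A\cup B}\in I_s,X_D\leq s\}$, and their meet lies in $\{X_j>s-\max(t,\ell)\}$. Hence
\begin{equation}
e^s\,\Prob(X_A\in I_s,\ X_D\leq s,\ X_j>s-t)\leq Ke^{t+\ell}\,w_{A\cup B}(s)/w_B(s). \label{eq:glue}
\end{equation}
Taking $t=\ell$ and $j\in A\cap B$ shows that
\begin{equation}
w_A(s)w_B(s)\lesssim w_{A\cup B}(s)\qquad\text{if }A\cap B\neq\emptyset. \label{eq:glue2}
\end{equation}

The next lemma is the main step. It compares partitions through
\[
W_\pi(s)=\prod_{B\in\pi}w_B(s),\qquad G_\pi(s,t)=\prod_{B\in\pi}\frac{w_B(s,t)}{w_B(s)}.
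\]

\begin{lem}
\label{lem:select}
Let Assumption~\ref{as:tp} hold, and fix any partition $\pi^*$, together with $t>0$, $q\in(0,1)$ and $s_1\geq s_0+\ell$. Suppose that $G_\pi(s,t)\leq qG_{\pi^*}(s,t)$ for all $s\geq s_1$ and all $\pi$ that split a block of $\pi^*$. Then $\inf_{s\geq s_1}w_B(s)>0$ for each $B\in\pi^*$. The lower bound depends only on $d,K,t,q$ and a positive lower bound for $w_D$ on $[s_1,s_1+t]$.
\end{lem}

\begin{proof}
Choose $z\geq1$ so large that $dKe^{t+\ell}/z\leq1-q^{1/d}$, and put
\[
\Phi(s)=\max_\pi z^{-|\pi|}W_\pi(s)\big/W_{\pi^*}(s).
\]
The partition into singletons and \eqref{eq:w1} give $\Phi\geq z^{-d}/W_{\pi^*}$. As every $w_B$ is at most $d$, it suffices to bound $\Phi$ above. Let $s\geq s_1$, and let $\pi$ attain the maximum at level $s+t$.

Suppose first that $\pi$ splits no block of $\pi^*$. Comparison with the singletons gives $W_\pi(s+t)\geq z^{-d}$, so $w_B(s+t)\geq(zd)^{-d}$ for all $B\in\pi$. By monotonicity the same bound holds for all $B\in\pi^*$. Thus $\Phi(s+t)\leq C_0:=d^d(zd)^{d^2}$.

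Suppose instead that $\pi$ splits a block of $\pi^*$. Merging two blocks $B,B'$ of $\pi$ cannot increase $z^{-|\pi|}W_\pi(s+t)$, so $zw_{B\cup B'}(s+t)\leq w_B(s+t)w_{B'}(s+t)$. For $j\in B'$, inequality \eqref{eq:glue} at level $s+t$ now gives
\[
e^{s+t}\,\Prob(X_B\in I_{s+t},\ X_D\leq s+t,\ X_j>s)\leq Ke^{t+\ell}w_B(s+t)/z.
\]
Summing over $j\notin B$, we obtain $w_B(s,t)\geq q^{1/d}w_B(s+t)$ for every $B\in\pi$. Therefore
\[
W_\pi(s+t)\leq q^{-1}G_\pi(s,t)W_\pi(s)\leq G_{\pi^*}(s,t)W_\pi(s).
\]
Also $w_B(s+t)\geq w_B(s,t)$ for every set $B$, so $W_{\pi^*}(s+t)\geq G_{\pi^*}(s,t)W_{\pi^*}(s)$. Hence $\Phi(s+t)\leq\Phi(s)$.

In both cases $\Phi(s+t)\leq\max\{C_0,\Phi(s)\}$. Since $\Phi\leq(d/w_D)^d$ on $[s_1,s_1+t]$, the result follows by induction.
\end{proof}

\begin{lem}
\label{lem:tight}
Under Assumption~\ref{as:tp}, if $\liminf_{s\to\infty}w_{\{i,j\}}(s)>0$, then there are $C,\epsilon>0$ such that $\Prob(X_j\leq s-t\mid X_i>s)\leq Ce^{-\epsilon t}$ for all $s,t>0$.
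\end{lem}

\begin{proof}
Fix $s$ and put $Q(r)=\Prob(X_i>s,X_j\leq r)$. For $s_0+\ell\leq r\leq s$, apply \eqref{eq:aff} to $\{X_i>s,X_j\leq r\}$ and $\{X_i\in I_r,X_j\in I_r\}$. The join is $\{X_i>s,X_j\in I_r\}$, and the meet has probability at most $de^{-r}$. Thus
\[
Q(r)w_{\{i,j\}}(r)\leq Kd\{Q(r)-Q(r-\ell)\}.
\]
So $Q(r-\ell)\leq\rho Q(r)$ for a fixed $\rho<1$. Iterate from $r=s$, and use $Q(s)\leq e^{-s}$. Only a bounded number of steps is lost below $s_0+\ell$, and $Q(r)=0$ for $r\leq0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:crit} and Corollary~\ref{cor:biv}}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Clearly (iii) implies (ii). Assume (ii). Apply \eqref{eq:aff} to $\{X_B\in I_{s+t},X_{D\setminus B}\leq s\}$ and $\{X_D\in I_s\}$. The join has probability $p_B(s,t)$, and the meet has probability $e^{-s}w_B(s)$. Therefore
\[
w_B(s,t)/w_B(s)\leq Ke^tp_B(s,t)/p_\emptyset(s,t).
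\]
For the one-block partition, $G_{\{D\}}=e^tp_D/p_\emptyset$ exactly. It follows that
\[
G_\pi(s,t)/G_{\{D\}}(s,t)\leq K^{|\pi|}e^{(|\pi|-1)t}/O_\pi(s,t).
\]
By (ii), the right-hand side is at most some $q<1$ for all large $s$ and all $\pi$ with $|\pi|\geq2$. Lemma~\ref{lem:select} with $\pi^*=\{D\}$, and \eqref{eq:w1}, give (i).

Assume (i). We have $\Prob\{X_D\in(s-L,s]\}\geq e^{L-s}\chi_D(s-L)-de^{-s}$. So we can fix $L\geq\ell$ such that this probability is at least $e^{-s}$ for all large $s$. Let $E_A=\{X_A\in I_s,\ X_{D\setminus A}\in(s-L,s]\}$, and apply \eqref{eq:aff} to $E_A$ and $\{X_j\in I_s,X_D\leq s\}$, for $j\notin A$. The join is $E_{A+j}$ and the meet lies in $\{X_j>s-L\}$. By \eqref{eq:w1}, $\Prob(E_A)\leq Ke^L\Prob(E_{A+j})$. After $d$ steps we find that $\liminf w_D(s)>0$.

Consequently $p_\emptyset(s,t)\gtrsim e^{-s}$ and $p_D(s,t)\gtrsim e^{-s-t}$ for large $s$. If $B\neq D$, take $i\in B$ and $j\notin B$. Lemma~\ref{lem:tight} gives
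\[
p_B(s,t)\leq\Prob(X_i>s+t-\ell,\ X_j\leq s)\lesssim e^{-s-t-\epsilon t}.
\]
Substitution in \eqref{eq:odds} gives $R_\pi(t)\gtrsim e^{|\pi|\epsilon t}$, and hence (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:biv}]
On exponential margins the density $f$ is again strictly positive and MTP$_2$. The cross-ratio $f(x,y)f(x',y')/\{f(x,y')f(x',y)\}$ of a rectangle $[x,x']\times[y,y']$ is at least one, and is multiplicative when the rectangle is cut in two. So it increases with the rectangle. Write $O(a,b)$ for its value on $[a,b]^2$. Then $O(a,b')\geq O(a,b)O(b,b')$ for $a<b<b'$, and \eqref{eq:biv} says that
\begin{equation}
\liminf_{s\to\infty}O(s,s+\tau)>e^\tau\qquad\text{for some }\tau>0. \label{eq:biv2}
\end{equation}
Let $\pi=\{\{1\},\{2\}\}$ and $t>\ell$. Integrating over $x,y\in I_s$ and $x',y'\in I_{s+t}$ gives
\[
O(s,s+t-\ell)\leq O_\pi(s,t)\leq O(s-\ell,s+t).
\]
If \eqref{eq:biv2} holds, then $\liminf_sO(s,s+n\tau)\geq e^{n\tau(1+\epsilon)}$ for some $\epsilon>0$ and all $n\geq1$. So Theorem~\ref{thm:crit}(ii) holds with $K=1$ and $t=n\tau+\ell$, for large $n$. Conversely, Theorem~\ref{thm:crit}(iii) gives \eqref{eq:biv2} with $\tau=t+\ell$, for large $t$.
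\end{proof}

\subsection{Proof of Lemma~\ref{lem:part}}

Let $\pi^*$ be an optimal partition with the largest number of blocks, and let $B\in\pi^*$. Every partition of $B$ into two or more sets has total $\Lambda$ strictly less than $\Lambda(B)$. Given a partition $\pi$, let $A_1,\ldots,A_k$ be its blocks that meet $B$, and let $\pi^B$ be obtained by merging them. Put $U_i=B\cup A_1\cup\cdots\cup A_i$, with $U_0=B$. As $U_{i-1}\cap A_i=B\cap A_i$ is non-empty, supermodularity gives $\Lambda(U_i)+\Lambda(B\cap A_i)\geq\Lambda(U_{i-1})+\Lambda(A_i)$. Summing over $i$,
\[
\Lambda(\pi^B)-\Lambda(\pi)\geq\Lambda(B)-\sum_{i=1}^k\Lambda(B\cap A_i)\geq0,
\]
and the last inequality is strict if $k\geq2$. So no optimal partition splits $B$. Two optimal partitions with this property refine each other, which gives uniqueness. Applying $\pi\mapsto\pi^B$ for each $B\in\pi^*$ in turn proves the second statement. \qed

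\subsection{Proof of Theorem~\ref{thm:class}}
\label{sec:pf2}

\paragraph{Step 1: a regular version of the density.}
This step and the next do not use supermodularity. Let $k(\x)$ be the exponential factor in \eqref{eq:g}; its logarithm is Lipschitz. Let $\psi_j(s)$ be the integral of $k(\x)\prod_{i\neq j}a_i(x_i)$ over all coordinates except the $j$th, with $x_j=s$. The marginal constraint gives $a_j(s)\psi_j(s)\asymp e^{-s}$ for almost all $s>s_0$. Hence $\psi_j$ is finite, $\log\psi_j$ is Lipschitz, and every $a_i$ is integrable over $(0,s_0]$.

Replace $a_j(s)$ in \eqref{eq:g} by $e^{-(s\vee s_0)}/\psi_j(s\vee s_0)$, and call the result $f_0$. Then $\log f_0$ is Lipschitz on $[0,\infty)^d$, and there are bounded functions $r\mapsto b_r(j)$ such that
\begin{equation}
\log f_0(\x)=\log f_0(\bm0)+\int_0^{\max_jx_j}\big[\Lambda_r\{N_r(\x)\}-b_r\{N_r(\x)\}-1\big]\dd r. \label{eq:f0}
\end{equation}
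Here $b_r(A)=\sum_{j\in A}b_r(j)$, and $\Lambda_r$ is computed from $J_r$. Moreover
\begin{equation}
\Prob(\X\in E)\asymp\int_Ef_0(\x)\dd\x, \label{eq:comp}
\end{equation}
uniformly over Borel sets $E\subseteq\mathcal E$ whose indicator depends only on $(x_j\vee s_0)_{j\in D}$. This is because $k$ changes by a bounded factor when each $x_j$ is replaced by $x_j\vee s_0$, and the old and new $a_j$ have comparable integrals over $(0,s_0]$. The Lipschitz property, \eqref{eq:comp} and the margins also give $f_0(\x)\lesssim\exp(-\max_jx_j)$.

\paragraph{Step 2: differential equations.}
For non-empty $A$ and $s>0$, let $m_A(s)$ be $e^s$ times the integral of $f_0$ over $x_{D\setminus A}\in(0,s)^{D\setminus A}$, with $x_j=s$ for all $j\in A$. By \eqref{eq:f0}, \eqref{eq:comp} and the Lipschitz property,
\begin{equation}
w_A(s,t)\asymp m_A(s)\exp\int_s^{s+t}\{\Lambda_r(A)-b_r(A)\}\dd r,\qquad s\geq s_0+\ell,\ t\geq0. \label{eq:wm}
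\end{equation}
In particular $m_A\asymp w_A$. So for $s\geq s_0+\ell$ we have $m_{\{j\}}\asymp1$, and $m_{A'}\lesssim m_A$ when $A\subseteq A'$.

For $A\neq D$, decompose the integral defining $m_A(s)$ according to the index $j$ and the value $t$ of the largest coordinate outside $A$. By \eqref{eq:f0},
\[
m_A(s)=\sum_{j\notin A}\int_0^sm_{A+j}(t)\exp\Big[\int_t^s\{\Lambda_r(A)-b_r(A)\}\dd r\Big]\dd t.
\]
Thus $m_A$ is locally Lipschitz, and for almost all $s$,
\begin{equation}
\frac{m_A'(s)}{m_A(s)}=\Lambda_s(A)-b_s(A)+h_A(s),\qquad h_A=\sum_{j\notin A}\frac{m_{A+j}}{m_A}\geq0. \label{eq:ode}
\end{equation}
For $A=D$ this follows directly from \eqref{eq:f0}, with $h_D=0$. Finally, splitting according to whether $\max_jX_j\leq s+L$ gives, for each $L>0$ and a constant $C_L$,
\begin{equation}
\chi_A(s)\leq C_L\,m_A(s+L)+de^{-L},\qquad s>s_0. \label{eq:chim}
\end{equation}

\paragraph{Step 3: proof of (a).}
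By \eqref{eq:wm},
\[
\frac{G_\pi(s,t)}{G_{\pi^*}(s,t)}\asymp\exp\int_s^{s+t}\{\Lambda_r(\pi)-\Lambda_r(\pi^*)\}\dd r,
\]
since the unknown functions $b_r$ cancel. If $\pi$ splits a block of $\pi^*$, then $\Lambda(\pi)<\Lambda(\pi^*)$ by Lemma~\ref{lem:part}. The ratio is therefore at most $1/2$ for one fixed large $t$ and all large $s$. Lemma~\ref{lem:select} gives $m_B\asymp w_B\asymp1$ for $B\in\pi^*$. Now (a) follows from \eqref{eq:w1} and Lemma~\ref{lem:tight}.

\paragraph{Step 4: proof of (b).}
Let $\bar A$ be the union of the blocks of $\pi^*$ that meet $A$. By \eqref{eq:glue2} and Step~3, $m_A\asymp m_{\bar A}$. Let $\mathcal U$ be the collection of unions of at least two blocks. For $U\in\mathcal U$ put
\[
y_U=\frac{m_U}{\prod_{B\subset U}m_B}\asymp m_U,\qquad H_U=\sum_{B\subset U}h_B,\qquad\delta_U=\Lambda(U)-\sum_{B\subset U}\Lambda(B),
\]
where $B$ runs over blocks of $\pi^*$. Define $\delta_{U,s}$ in the same way from $\Lambda_s$. Optimality of $\pi^*$ gives $\delta_U\leq0$. The $b_s$ cancel again in \eqref{eq:ode}, leaving
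\begin{equation}
y_U'=(\delta_{U,s}-H_U+h_U)\,y_U. \label{eq:y}
\end{equation}
The relation $m_A\asymp m_{\bar A}$ and monotonicity give
\begin{equation}
h_Uy_U\lesssim\sum_{U'\supsetneq U}y_{U'},\qquad y_U\lesssim H_U\lesssim\sum_{U'\in\mathcal U}y_{U'}, \label{eq:ybounds}
\end{equation}
where $U'$ always ranges over $\mathcal U$.

Suppose that $y_{U'}\to0$ for all $U'\supsetneq U$, which is vacuous when $U=D$. Since $y_U$ is bounded, \eqref{eq:y} and \eqref{eq:ybounds} give $y_U'\leq o(1)-\epsilon y_U^2$ for some $\epsilon>0$. Hence $y_U\to0$. By downward induction this holds throughout $\mathcal U$. So $m_A\to0$ whenever $\pi^*$ splits $A$, and (b) follows from \eqref{eq:chim}.

\paragraph{Step 5: proof of (c).}
For $B\in\pi^*$ we now know that $m_B\asymp1$ and $h_B\to0$. Integrating \eqref{eq:ode} gives $\int_0^sb_r(B)\dd r=s\Lambda(B)+o(s)$. For a union $U$ of blocks, put
\[
F(U)=\sum_{B\subset U}\{1+J(B)\}-J(U).
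\]
This function is submodular, with $F(\emptyset)=0$, $F(B)=1$ for a block, and $F(U)=1-\delta_U$ for $U\in\mathcal U$. By Lemma~\ref{lem:part} and $\delta_U\leq0$, we have $\gamma(A)=\min_{U\supseteq A}F(U)$. If $\x$ is constant on each block, then \eqref{eq:f0} gives, uniformly as $\|\x\|\to\infty$,
\begin{equation}
\log f_0(\x)=-\int_0^\infty F\{N_r(\x)\}\dd r+o(\|\x\|). \label{eq:ld}
\end{equation}

For general $\x$, take a block $B$, and put $s=\max_{j\in B}x_j$ and $\y=s\one_B$. Then $f_0(\y)=e^{-s+o(s)}$ by \eqref{eq:ld}, while $f_0(\x\wedge\y)\lesssim e^{-s}$. Since $f_0$ is MTP$_2$, it follows that $f_0(\x)\leq f_0(\x\vee\y)e^{o(\|\x\|)}$. Repeating this for every block gives $f_0(\x)\leq f_0(\bar\x)e^{o(\|\x\|)}$, where $\bar\x\geq\x$ replaces each coordinate by the maximum over its block.

Write $\kappa_0=\int_0^\infty\gamma\{N_r(\bm\beta)\}\dd r$. If $\x>t\bm\beta$, then $F\{N_r(\bar\x)\}\geq\gamma\{N_r(t\bm\beta)\}$ for all $r$, so $f_0(\x)\leq\exp\{-t\kappa_0+o(\|\x\|)\}$. The event $\max_jX_j>Lt$ has probability at most $de^{-Lt}$, and its complement has volume $(Lt)^d$. Taking $L>\kappa_0$ and using \eqref{eq:comp} gives $\Prob(\X>t\bm\beta)\leq e^{-t\kappa_0+o(t)}$.

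For the lower bound, let $U_r$ be the smallest minimizer of $F$ among unions of blocks that contain $N_r(\bm\beta)$. It exists by submodularity. If $r<r'$, then
\[
F(U_r\cap U_{r'})\leq F(U_r)+F(U_{r'})-F(U_r\cup U_{r'})\leq F(U_{r'}),
\]
so $U_{r'}\subseteq U_r$. Hence $U_r=N_r(\x^*)$ for some $\x^*\geq\bm\beta$ that is constant on blocks. By \eqref{eq:comp} and \eqref{eq:ld}, the cube $t\x^*+(s_0,s_0+1]^d$ has probability $e^{-t\kappa_0+o(t)}$. It lies in $\{\x>t\bm\beta\}$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:trans}}

Choose $\epsilon\in(0,1/4]$ and a bounded neighbourhood of $J^0$ on which $|\delta|\leq\epsilon$, and on which every partition other than $\pi^*$ and $\pi'$ has $\Lambda(\pi)\leq\Lambda(\pi^*)-4\epsilon$. All constants below are uniform over this neighbourhood.

Since $s_0=0$, Step~1 gives $f\asymp f_0$ almost everywhere, with a uniform Lipschitz constant for $\log f_0$. As $\Prob\{\max_jX_j\leq\log(2d)\}\geq1/2$, we have $f_0(\bm0)\asymp1$. So all $m_A$ and $\chi_A$ are of order one on each bounded subinterval of $[1,\infty)$, and we may assume that $s\geq\ell$. Step~3 applies with a fixed $t$ and with $s_1=\ell$, and gives $m_B\asymp1$ uniformly for $B\in\pi^*$. Thus \eqref{eq:y} and \eqref{eq:ybounds} hold uniformly, with $\delta_{U_0}=\delta$ and $\delta_U\leq-4\epsilon$ for every other $U\in\mathcal U$. Write $y=y_{U_0}$ and $\phi(s)=\delta/(1-e^{-\delta s})$.

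\paragraph{Step 1: $y\asymp\phi$.}
For $U\supsetneq U_0$ put $v_U=y_U/y$. Since $H_U\geq H_{U_0}$, we have $v_U'\leq-3\epsilon v_U+C\sum_{U'\supsetneq U}v_{U'}$. Downward induction gives $v_U\lesssim e^{-2\epsilon s}$, and so $h_{U_0}\lesssim e^{-2\epsilon s}$.

For $U\neq U_0$ we have
\begin{equation}
y_U'\leq-4\epsilon y_U+C\sum_{U'\supsetneq U}y_{U'}. \label{eq:stable}
\end{equation}
Integration and downward induction show that $\int_s^ty_U\lesssim1+\int_s^ty$ for all $U\in\mathcal U$ and $\ell\leq s\leq t$. By \eqref{eq:y} and \eqref{eq:ybounds}, there is therefore a $C_1\geq1$ such that
\begin{equation}
\delta(t-s)-C_1\int_s^ty-C_1\ \leq\ \log\frac{y(t)}{y(s)}\ \leq\ \delta(t-s)-C_1^{-1}\int_s^ty+C_1. \label{eq:logistic}
\end{equation}
On the other hand $\phi'=\phi(\delta-\phi)$, so $\log\{\phi(t)/\phi(s)\}=\delta(t-s)-\int_s^t\phi$.

Choose $a\geq C_1$ with $y(\ell)\leq a\phi(\ell)$. If $y(t)>a\phi(t)$, let $s$ be the last point of $[\ell,t]$ at which $y\leq a\phi$. Then $C_1^{-1}\int_s^ty\geq\int_s^t\phi$, so \eqref{eq:logistic} gives $y(t)\leq ae^{C_1}\phi(t)$. The same argument, with $a\leq1/C_1$ and the inequalities reversed, gives $y\gtrsim\phi$.

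\paragraph{Step 2: $m_A\asymp\phi$.}
We have $0<\phi(s)-\delta=\delta/(e^{\delta s}-1)\leq\epsilon+1/s$. So $\phi$ is decreasing, and $\phi(r)\lesssim e^{2\epsilon(s-r)}\phi(s)$ for $\ell\leq r\leq s$. Solving \eqref{eq:stable} and using downward induction gives $y_U\lesssim\phi$ for all $U\in\mathcal U$. If $A\subseteq U_0$ is split by $\pi^*$, then $y\lesssim m_A\asymp y_{\bar A}\lesssim\phi$. Together with \eqref{eq:w1}, this proves the lower bound in \eqref{eq:profile}.

\paragraph{Step 3: $\chi_A\lesssim m_A$.}
For all $U\in\mathcal U$ we have $y_U'\leq\epsilon y_U+C\sum_{U'\supsetneq U}y_{U'}$, and $y_{U'}\lesssim y_U$ when $U'\supset U$. Downward induction gives $y_U(t)\lesssim e^{2\epsilon(t-r)}y_U(r)$ for $t\geq r\geq\ell$. Hence $m_N(t)\lesssim e^{(t-r)/2}m_N(r)$ for every non-empty $N\subseteq D$. By \eqref{eq:ode},
\[
\int_r^t\{\Lambda(N)-b_u(N)-1\}\dd u\leq C-(t-r)/2.
\]
The set $N_u(\x)$ takes at most $d$ non-empty values as $u$ increases. So if $\max_jx_j>s$, then \eqref{eq:f0} gives
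\[
f_0(\x)\lesssim f_0(\x\wedge s\one_D)\exp\{-(\max_jx_j-s)/2\}.
\]
Integration shows that $\Prob\{N_s(\X)=N\}\lesssim e^{-s}m_N(s)$. Summing over $N\supseteq A$ gives $\chi_A\lesssim m_A\lesssim\phi$. \qed

\subsection{Proofs of Propositions~\ref{prop:hell}--\ref{prop:sym}}

\begin{proof}[Proof of Proposition~\ref{prop:hell}]
By Step~1 of Appendix~\ref{sec:pf2}, the functions $\log a_j$ in \eqref{eq:ll} can be taken to be Lipschitz, so they are integrable. The two densities have equal margins, so these functions cancel, and
\[
\int(f_{\bth}-f_{\bth'})\log(f_{\bth}/f_{\bth'})=(\bth-\bth')^{\top}\int\bm T\,(f_{\bth}-f_{\bth'}).
\]
Write $H$ for the distance to be bounded. The left-hand side is at least $4H^2$, because $(u-v)\log(u/v)\geq4(u^{1/2}-v^{1/2})^2$. Each component of $\bm T$ has second moment at most two. By the Cauchy--Schwarz inequality, the right-hand side is at most $2(2|\mathcal A|)^{1/2}H\|\bth-\bth'\|_2$.
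\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inf}]
Let $\X_1,\ldots,\X_n$ be the data on their true exponential margins. The gradient of $L_n$ at $\bth$ is an average of the kernel $\bm\varphi=\sum_j\omega_j\bm Z_j\sigma(-\bth^{\top}\bm Z_j)$. Exchanging the $j$th coordinates of $\x$ and $\y$ preserves Lebesgue measure and $\omega_j$, and changes the sign of $\bm Z_j$. Where $\omega_j>0$ it also preserves $f(\x)f(\y)\sigma(-\bth^{\top}\bm Z_j)$, since $f(\x)f(\y)/\{f(\x^j)f(\y^j)\}=\exp(\bth^{\top}\bm Z_j)$. So $\E\,\bm\varphi(\X_1,\X_2)=\bm0$. The kernel has finite variance, so its average over the true $\X_i$ is $O_p(n^{-1/2})$.

The $k$th largest of $n$ standard exponential variables has mean $\sum_{i=k}^n1/i$ and variance $\sum_{i=k}^n1/i^2$. Its mean squared distance from $\log\{(n+1)/k\}$ is thus at most $3/k$. Consequently
\begin{equation}
\E\Big(n^{-1}\sum_{i=1}^n\|\hat\X_i-\X_i\|^{3/2}\Big)\lesssim n^{-1}\sum_{k=1}^nk^{-3/4}\lesssim n^{-3/4}. \label{eq:rank}
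\end{equation}
Since $\bm Z_j$ is Lipschitz, and $\omega_j$ and $\sigma$ are bounded and Lipschitz,
\[
\|\bm\varphi(\hat\x,\hat\y)-\bm\varphi(\x,\y)\|\lesssim(1+\|\x\|+\|\y\|)(\|\hat\x-\x\|+\|\hat\y-\y\|).
\]
H\"older's inequality with exponents $3$ and $3/2$, and \eqref{eq:rank}, now give $\nabla L_n(\bth)=O_p(n^{-1/2})$.

We have $\sigma'(u)\geq e^{-|u|}/4$. So for $\|\bm\vartheta-\bth\|\leq1$, the matrix $-\nabla^2L_n(\bm\vartheta)$ is bounded below by the average of the kernel
\[
\tfrac14\sum_j\omega_j\exp\{-(\|\bth\|+1)\|\bm Z_j\|\}\,\bm Z_j\bm Z_j^{\top}.
\]
This kernel is bounded and Lipschitz. By \eqref{eq:rank} and the law of large numbers, its average converges in probability to its expectation $\Sigma$. If $\bm v^{\top}\Sigma\bm v=0$, then every $\bm v^{\top}\bm Z_j$ vanishes on $(s_0,\infty)^{2d}$, so $\bm v^{\top}\bm T$ is a sum of functions of single coordinates on $(s_0,\infty)^d$. Evaluating it at $(s_0+1)\one_D+\one_A$ shows that $A\mapsto\sum_{A'\in\mathcal A,\,A'\subseteq A}v_{A'}$ is additive. This function vanishes on singletons, so it is zero, and $\bm v=\bm0$. Thus $\Sigma$ is positive definite, and concavity of $L_n$ gives the first claim.

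It follows that $\hat\Lambda(\pi)-\Lambda(\pi)=O_p(n^{-1/2})$ for all $\pi$. Each $\pi\neq\pi^*$ either has $\Lambda(\pi)<\Lambda(\pi^*)$, or is optimal and has fewer blocks than $\pi^*$. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Steps~1 and~2 of Appendix~\ref{sec:pf2} apply, with $f_0=f_{\bth}$. By uniqueness $f_{\bth}$ is invariant under the group. So $m_A$ is constant on orbits, and $b_s(j)=b_s$ does not depend on $j$. Let $A^*$ maximize $\Lambda(A)/|A|$, with value $\mu$, and choose $\epsilon>0$ such that $\Lambda(A)/|A|\leq\mu-2\epsilon$ outside the orbit of $A^*$. Let $C$ bound all the $m_A$ on $[\ell,\infty)$, choose $z\geq C$ with $d(C/z)^{1/d}\leq\epsilon$, and put $u_A=|A|^{-1}\log(m_A/z)$. By \eqref{eq:ode},
\[
u_A'=\Lambda(A)/|A|-b_s+h_A/|A|.
\]
If $A$ maximizes $u_A(s)$, then $m_{A+j}/m_A\leq(m_A/z)^{1/|A|}\leq(C/z)^{1/d}$ for all $j\notin A$, so $h_A(s)\leq\epsilon$. The locally Lipschitz function $\max_Au_A-u_{A^*}$ therefore has derivative at most $-\epsilon$ almost everywhere on the set where it is positive. So it is eventually zero. Then $u_{A^*}\geq u_{\{j\}}$, and $m_{A^*}\asymp1$. By \eqref{eq:w1}, all subsets of members of the orbit are asymptotically dependent.

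Since $u_{A^*}$ is bounded and $h_{A^*}\geq0$, the integral $\int_r^t(\mu-b_s)\dd s$ is bounded above, uniformly in $\ell\leq r\leq t$. If $A$ lies in no member of the orbit, then neither does any larger set, and
\[
m_A'\leq\{|A|(\mu-b_s)-2\epsilon\}m_A+\sum_{j\notin A}m_{A+j}.
\]
Downward induction gives $m_A\to0$, and \eqref{eq:chim} completes the proof.
\end{proof}

\end{document}
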